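# The Price of Locality in Cooperative Bandits with Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cooperative bandits with $K$ arms and horizon $T$, where rewards have a bounded moment of order $1+\varepsilon$ and each action-reward pair travels at most $\gamma$ hops. Known regret bounds for this protocol carry the independence or domination number of the power graph, and it has been asked whether the hop limit forces such a loss. We determine the worst-case loss up to logarithmic factors. For $\gamma\ge2$ there is none: on every connected graph, every agent attains the minimax regret it would have under unrestricted communication. For $\gamma=1$ the loss is polynomial, and its worst case over graphs is $\min(K,T)^{\varepsilon/((1+\varepsilon)(1+2\varepsilon))}$, a sixth root under finite variance. This loss is a finite-time effect. On a fixed instance, a one-hop imitation rule attains the exact asymptotic constant of a centralized learner and splits the regret equally among the agents.

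## 1 Introduction

In the cooperative bandit, $M$ agents sit on the vertices of a connected graph $\mathcal G=(V,E)$ and play the same $K$-armed stochastic bandit for $T$ rounds. In round $t$, agent $v$ pulls an arm $A_{v,t}$ and receives an independent reward $X_{v,t}$. Let $\mu_k$ be the mean of arm $k$, let $\mu_*=\max_k\mu_k$, and let $\Delta_k=\mu_*-\mu_k$. Performance is measured by the *group regret*
$$R_{\mathcal G}(T)=\sum_{v\in V}R_v(T),\qquad R_v(T)=\mathbb E\sum_{t=1}^T\Delta_{A_{v,t}}.$$

Dubey and Pentland (2020) studied this problem for heavy-tailed rewards, under a protocol that forwards each action-reward pair for $\gamma$ hops. Their best algorithms have group regret $O(\alpha(\mathcal G_\gamma)\sum_k\Delta_k^{-1/\varepsilon}\ln T)$, where $\alpha(\mathcal G_\gamma)$ is the independence number of the $\gamma$-th power of $\mathcal G$. On sparse graphs this factor can be of order $M$, which erases the benefit of cooperation. Their lower bound has no such factor. They attributed the gap to the hop limit, and suggested that accounting for it would give stronger lower bounds.

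The underlying question is how much a network loses when its members can watch nearby agents but cannot talk freely.

**Definition 1 (Price of Locality).** Let $\mathcal R_\gamma$ be the minimax group regret under the $\gamma$-hop protocol, and let $\mathcal R_\star$ be the minimax group regret when arbitrary messages may cross each edge of $\mathcal G$ in each round. The *price of locality* is $\mathcal R_\gamma/\mathcal R_\star$.

**Contributions.** Our main result (Theorem 4) determines this price up to powers of $\log(KMT)$:
$$\frac{\mathcal R_\gamma}{\mathcal R_\star}\approx1\ \text{ on every graph if }\gamma\ge2,\qquad \frac{\mathcal R_1}{\mathcal R_\star}\approx\min(K,T)^{\frac{\varepsilon}{(1+\varepsilon)(1+2\varepsilon)}}\ \text{ on the worst graph.}$$
A stronger lower bound therefore exists, and it applies to all policies. However, it exists only at one hop, and its size is controlled by the number of arms rather than by $\alpha(\mathcal G_\gamma)$.

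The obstruction already appears on a star. The hub sees every sample, but it cannot tell the leaves quickly enough which arms to stop exploring. With finite variance and $T\le K<M$, the minimax regret per agent is about $1+\sqrt T(K/M)^{1/3}$ at one hop and $1+\sqrt T(K/M)^{1/2}$ at two hops.

Our second result (Theorem 5) treats the asymptotic regime in which the question was posed. We turn any single-agent algorithm with logarithmic regret into a one-hop policy under which each agent pays that algorithm's regret at a horizon of roughly $T^{1/M}$. Consequently, the lower bound of Dubey and Pentland is exact on every connected graph for every $\gamma\ge1$.

In all our algorithms, an agent uses only its own rewards and the *actions* of nearby agents.

## 2 Related Work

**Cooperative Decision-Making.** Kolla et al. (2018) study the one-hop protocol. Their follow-your-leader policy pays the domination number of $\mathcal G$, and their graph-dependent lower bounds concern non-altruistic, individually consistent policies. Madhushani et al. (2021) treat the $\gamma$-hop protocol with imperfect links and give network-dependent minimax lower bounds. The lower bounds with an independence-type factor that we know of all restrict the policy class.

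Graph factors can be removed with explicit messages. Martínez-Rubio et al. (2019) use gossip, and P.-A. Wang et al. (2020) attain the centralized asymptotic constant with an exploring leader. For bounded rewards, Barnea et al. (2025) obtain individual regret $\tilde O(\sqrt{KT/M}+K)$ and a worst-case lower bound $\Omega(\sqrt{KT/M}+\sqrt K)$. Our two-hop bound needs no such messages and is near-optimal on each graph separately.

**Limited Communication.** Hillel et al. (2013) limit the number of communication rounds. For linear bandits, Amani et al. (2023) and Salgia and Zhao (2023) use information arguments to bound the number of bits that agents must receive. These are the closest precedents for Theorem 2. We know of no earlier separation between one and two hops.

Our upper bound borrows three ideas. Successive elimination is due to Even-Dar et al. (2006). Dividing the arms among agents and broadcasting the best estimate comes from Y. Wang et al. (2020). Encoding bits in arm choices is familiar from multiplayer bandits (Boursier and Perchet, 2019; Parada et al., 2026). Our imitation rule is related to learning from neighbors (Bala and Goyal, 1998) and to gossiping arm recommendations (Chawla et al., 2020).

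**Heavy-Tailed Bandits.** We adapt the trimmed mean and the rare-spike instances of Bubeck et al. (2013). Agrawal et al. (2021) give an asymptotically optimal single-agent algorithm. X. Wang and Xu (2025) consider heavy-tailed rewards on random graphs with heavy-tailed degrees.

## 3 Preliminaries

**Heavy-Tailed Bandit.** Fix $K\ge2$ and $\varepsilon\in(0,1]$. Minimax regret is taken over all instances whose arms satisfy $\mathbb E|X|^{1+\varepsilon}\le1$, so all gaps are at most 2. Other moment bounds follow by scaling. We write
$$\beta=\frac{\varepsilon}{1+\varepsilon}\le\frac12,\qquad \theta=\frac{\beta(1-\beta)}{1+\beta}=\frac{\varepsilon}{(1+\varepsilon)(1+2\varepsilon)},\qquad \Lambda=\lceil\log_2(2KMT)\rceil .$$
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, independent of $\varepsilon$. The symbol $\tilde\Theta$ also hides powers of $\Lambda$.

**Cooperative Problem Setting.** Let $d$ be the graph distance, $\mathcal N_r(v)=\{u:d(u,v)\le r\}$ and $b_v(r)=|\mathcal N_r(v)|$. In the *$\gamma$-hop protocol*, agent $v$ may use the tuple $\langle u,s,A_{u,s},X_{u,s}\rangle$ of another agent $u$ from round $s+d(u,v)$ onward, provided $d(u,v)\le\gamma$. Nothing else is communicated. Hence $\mathcal R_\star\le\mathcal R_{\gamma+1}\le\mathcal R_\gamma$.

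Policies may be randomized and may depend on $\mathcal G,K,T$ and $\varepsilon$. Our lower bounds also allow shared randomness.

**Robust Estimation.** The *trimmed mean* of $n$ samples is $\frac1n\sum_iX_i\mathbf 1\{|X_i|\le n^{1-\beta}\}$.

**Lemma 1.** *Let $\rho(n)=C_0\Lambda n^{-\beta}$ for a large enough absolute constant $C_0\ge1$. With probability at least $1-(2KMT)^{-4}$, the trimmed mean of $n$ independent rewards of an arm is within $\rho(n)-1/n$ of its mean.*

*Proof.* The bias is at most $n^{-\varepsilon(1-\beta)}=n^{-\beta}$. Each term is bounded by $n^{1-\beta}$ and has second moment at most $n^{1-2\beta}$. By Bernstein's inequality, the deviation is at most $(\sqrt{2z}+4z/3)n^{-\beta}$ with probability at least $1-2e^{-z}$. Take $z=4\Lambda$ and use $1/n\le n^{-\beta}$. ∎

## 4 Lower Bounds

We begin with the benchmark that applies to unrestricted communication. Complete proofs of all theorems are in the appendix. Define
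$$\Psi_v=\max\left\{1,\ \max_{1\le r\le T}\ r\cdot\min\left\{1,\Big(\frac{K}{r\,b_v(r)}\Big)^{\beta}\right\}\right\}.$$

**Theorem 1 (Unrestricted Communication).** *For every policy and every agent $v$, some instance gives $R_v(T)\gtrsim\Psi_v$. Moreover, $\mathcal R_\star\gtrsim\Lambda^{-1}\sum_v\Psi_v$.*

*Proof (sketch).* At most $r\,b_v(r)$ rewards can influence the first $r$ actions of $v$. A standard change of measure hides a slightly better arm from that many samples.

**Remark 1.** The individual bound holds even if all other agents work solely for $v$.

## 5 The Limits of One-Hop Sharing

We isolate the bottleneck in a game that is more generous than the one-hop protocol on a star.

**Definition 2 (Broadcast Game).** There are $m$ leaves, each pulling one arm in each of $T$ rounds. A hub sees all their actions and rewards, and may make up to $KT$ pulls of its own at no cost. After each round it broadcasts one symbol from an alphabet $\Sigma$. A leaf sees only its own rewards and the broadcasts.

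**Theorem 2 (One-Hop Lower Bound).** *Let $m\ge K\ge1000$. There is a prior, depending only on $(m,K,T,\varepsilon)$ and with all rewards in a common three-point set, with the following property. If $T\ln|\Sigma|\le K/1000$, then under every strategy the expected total regret of the leaves is*
$$\gtrsim\ m\,T^{1-\beta}\,(K/m)^{\beta/(1+\beta)}.$$

*Proof (sketch).* A random half of the arms are worse than the rest by about $T^{-\beta}$. No leaf can detect this alone, and the hub can reveal it for only a small fraction of the arms. We show that leaves cannot sample the remaining good arms much more often than they sample bad ones. One good arm may have a further small advantage. The leaves must either pay for the bad pulls needed to find it, or pay for missing it.

**Remark 2.** The hub is adaptive, so conditioning on its broadcasts correlates the leaves. The key estimate, inequality (3), charges the entropy of the broadcasts once for the whole population rather than once per leaf.

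## 6 Cooperative Elimination Through Actions

Our algorithm runs in phases $r=1,2,4,\dots$, with $r\le T$. In phase $r$, certain balls of radius $r$ explore as teams. A team of $b$ agents is *blind* if $\gamma=1$, $r<K$ and $b>K$. Such a team may lack the time to return every verdict to the agents who need it. Define
$$n(r,b)=\begin{cases}r\,(b/K)^{1/(1+\beta)}&\text{in the blind case,}\\ r\,b/K&\text{otherwise,}\end{cases}\qquad \eta_v(r)=\min\{1,\ n(r,b_v(r))^{-\beta}\}.$$
Here $n(r,b)$ is the target number of samples per arm. It is nondecreasing in $b$.

### 6.1 Forming Teams

Each agent holds an ordered *pair* of nearly optimal arms and a *guarantee* $q_v$ on their quality. Two distinct arms let the agent send bits cheaply. A pair $(a,a)$ certifies that $a$ is optimal. An agent with no other instruction pulls the first arm of its pair.

**Algorithm 1: Team Elimination.** Every agent starts with the pair $(1,2)$ and $q_v=1$. Phase $r$ has four steps.

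1. *Show.* Every agent pulls the two arms of its pair in order.
2. *Select.* Call $c$ *needy* if $\eta_c(r)<q_u$ for all $u\in\mathcal N_r(c)$. Scan the needy agents in order of decreasing $b_c(r)$, and keep $c$ if $\mathcal N_r(c)$ is disjoint from the balls already kept. Each kept ball is a *team* with root $c$.
3. *Explore.* Each team runs Algorithm 2. Its root adopts the output pair and sets $q_c=\eta_c(r)$.
4. *Spread.* Repeat $2r$ times: every agent $v$ pulls the two arms of its pair, then adopts the pair and guarantee of the agent in $\mathcal N_1(v)$ with the smallest guarantee.

Ties are broken in a fixed order. The guarantees and teams do not depend on rewards, so everyone computes them in advance. Step 3 is padded to a common length for all agents.

### 6.2 Elimination Within a Team

A team communicates along a tree rooted at $c$. For $\gamma=1$, this is a breadth-first tree of the ball. For $\gamma\ge2$, we rewire that tree. If $x$ has children $y_1,y_2,\dots$, we keep $y_1$ attached to $x$ and attach $y_i$ to $y_{\lfloor i/2\rfloor}$ for $i\ge2$. Siblings are within two hops, so they see each other. The rewired tree has depth at most $r\Lambda$ and at most three children per vertex. This is our only use of the second hop.

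Members are numbered in preorder, so every subtree is an interval. In an upward or downward *pass*, the levels of the tree speak in turn. Each member sends one word of $O(\Lambda)$ bits by pulling arms 1 and 2.

**Algorithm 2: Exploration by a team of size $b$.**

1. Use an upward and a downward pass to learn whether some member holds a pair $(a,a)$. If so, output that pair and stop.
2. Give each arm a *crew* of $g$ workers.
   - If $b\le K$, set $g=1$ and $s=rb/K$. Assign the arms so that each member serves at most $2K/b$ of them.
   - If $b>K$, set $g=\lfloor n(r,b)/r\rfloor$ and $s=r$. Cut the order into $\lfloor b/(Kg)\rfloor$ blocks of $Kg$ members, ignoring any remainder. The root picks a uniformly random block and announces it. The $k$-th run of $g$ members in that block is the crew of arm $k$.
3. Set $h=1$ in a blind team and $h=g$ otherwise. For stages $i=0,\dots,I=\lfloor\log_2s\rfloor$:
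   - Each worker draws $2^i$ fresh rewards from each assigned arm that it has not dropped.
   - An arm is *live* if none of its workers has dropped it. For a live arm, $\hat\mu_k$ is the trimmed mean of its $g2^i$ new rewards. The root learns the top two live arms $k_1,k_2$ with their estimates, and announces $\hat\mu_{k_1}$.
   - A worker drops $k$ if its test statistic is below $\hat\mu_{k_1}-2\rho(h2^i)$. In a blind team, the statistic is the trimmed mean of the worker's own $2^i$ rewards. Otherwise it is $\hat\mu_k$.
4. Using the estimates of stage $I$, output $(k_1,k_2)$ if $k_2$ exists and $\hat\mu_{k_2}\ge\hat\mu_{k_1}-2\rho(g2^I)$. Otherwise output $(k_1,k_1)$.

A needy root has $n(r,b)>1$, so $s\ge1$. If no arm is live, the root uses arbitrary values. Lemma 3 shows how all the communication is carried out.

**Theorem 3 (Upper Bound).** *On every connected graph and every instance, Algorithm 1 gives every agent*
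$$R_v(T)\lesssim\Lambda^5\max\Big\{1,\ \max_{r\le T}r\,\eta_v(r)\Big\}.\tag{1}$$
*In particular, $R_v(T)\lesssim\Lambda^5\Psi_v$ for $\gamma\ge2$, and*
$$R_v(T)\lesssim\Lambda^5\Big(\Psi_v+\min(K,T)^\theta\,\Psi_v^{1/(1+\beta)}\Big)\quad\text{for }\gamma=1.$$

*Proof (sketch).* A Vitali-type covering argument gives $q_v\le\eta_v(r)$ after phase $r$. An agent only works for a team whose target improves on its own guarantee, so it can afford the work. Blind workers abandon bad arms late, so we use fewer of them and choose them at random. Balancing their cost against the team's accuracy gives the exponent $1/(1+\beta)$.

### 6.3 The Price of Locality

**Theorem 4 (Price of Locality).** *Let $K\ge2$, $T\ge1$ and $\varepsilon\in(0,1]$.*

1. *On every connected graph and for every $\gamma\ge2$, $\ \mathcal R_\gamma\lesssim\Lambda^6\mathcal R_\star$. Both quantities are $\tilde\Theta(\sum_v\Psi_v)$.*
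2. *On every connected graph, $\ \mathcal R_1\lesssim\Lambda^6\min(K,T)^\theta\,\mathcal R_\star$.*
3. *There is a tree with $M\le(2KT)^{O(1/\varepsilon)}$ on which $\ \mathcal R_1\gtrsim\Lambda^{-6}\min(K,T)^\theta\,\mathcal R_2$.*

**Corollary 1 (Stars).** *On a star with $M>K$,*
$$\frac{\mathcal R_1}{M}=\tilde\Theta\Big(1+T^{1-\beta}\big(\tfrac KM\big)^{\beta}+\min(K,T)^{1-\beta}\big(\tfrac KM\big)^{\frac\beta{1+\beta}}\Big).$$
*The same formula without its last term gives $\mathcal R_2/M$.*

**Remark 3.** The separation is not specific to heavy tails. With $\varepsilon=1$, Theorems 1–4 also hold for rewards in $[0,1]$; see the note after Lemma 2. It does require more agents than arms, since otherwise no team is blind.

Dubey and Pentland also consider messages augmented with $O(K)$ numbers. At one hop, essentially that size is needed to remove the price.

**Corollary 2 (Longer Messages).** *Suppose that $\gamma=1$ and that every agent may also broadcast $B$ free bits per round to its neighbors, where $1\le B\le K$. Then parts 2 and 3 of Theorem 4 hold with $\min(K/B,T)$ in place of $\min(K,T)$, and with $\mathcal R_\star$ in place of $\mathcal R_2$.*

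## 7 Asymptotic Optimality by Imitation

We now fix an instance and let $T$ grow. The following one-hop rule uses no coding. Each agent needs only $M\ge2$ and a list $u_1,u_2,\dots$ of its neighbors.

Agent $v$ runs a private copy of an anytime single-agent algorithm $\mathcal A$ on a slow clock. Let $n_k$ count its pulls of arm $k$ made outside the copy. Let $\bar\mu_k$ be the mean of those rewards after clipping them to $[-n_k^{1/8},n_k^{1/8}]$, with $\bar\mu_k=\infty$ if $n_k=0$. The agent's *favorite* is the arm maximizing $\bar\mu_k$. The *support* of arm $k$ is
$$m_k=\#\{\text{pulls of }k\text{ by the copy}\}+\sum_i\frac{\#\{\text{pulls of }k\text{ by }u_i\}}{i(i+1)}.$$

**Algorithm 3: Imitate$(\mathcal A)$.** In round $t$:

1. If the copy has made fewer than $\tau(t)=\lfloor t^{1/M}\ln^5t\rfloor$ steps, advance it by one step.
2. Otherwise, among the favorite and the arms with $n_k<\min\{\sqrt{m_k},\ln^2t\}$, pull one with the smallest $n_k$.

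**Theorem 5 (Imitation).** *Suppose that $\mathcal A$ has regret $f(\tau)=O(\ln\tau)$ on an instance $\nu$. For each $\xi>0$ there is a constant $C(\nu,\mathcal A,\xi)$, independent of $\mathcal G$ and $M$, such that for all agents and all $T\ge3$,*
$$R_v(T)\le(1+\xi)\,f\big(\lfloor T^{1/M}\ln^5T\rfloor\big)+C(\nu,\mathcal A,\xi).$$

*Proof (sketch).* Each copy misses the optimal arms with probability about $t^{-1/M}$. The copies are independent, so all of them miss with probability about $1/t$. One successful agent leads its neighbors to test an optimal arm, and the discovery spreads. The square root keeps the cost of testing of lower order.

Let $D_k$ be the infimum of $\mathrm{KL}(\nu_k,\nu')$ over laws $\nu'$ with $\mathbb E|X|^{1+\varepsilon}\le1$ and mean at least $\mu_*$. Requiring a strictly larger mean gives the same value, by mixing with a point mass at 1. Put $\kappa(\nu)=\sum_{k:\Delta_k>0}\Delta_k/D_k$.

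Dubey and Pentland (2020, Theorem 1) show that $\liminf R_{\mathcal G}(T)/\ln T\ge\kappa(\nu)$ for consistent policies, meaning those with subpolynomial regret on each instance. Agrawal et al. (2021) show that $\mathrm{KL}_{\inf}$-UCB with batch size one has $\limsup f(\tau)/\ln\tau\le\kappa(\nu)$ when the optimal arm is unique. Theorem 5 therefore gives the following.

**Corollary 3 (Exact Constant).** *Let $\mathcal A$ be $\mathrm{KL}_{\inf}$-UCB, and let $\nu$ have a unique optimal arm. On every connected graph with $M\ge2$ and for every $\gamma\ge1$,*
$$R_v(T)\le(\kappa(\nu)+\xi)\Big(\frac{\ln T}M+5\ln\ln T\Big)+C(\nu,\xi).$$
*Hence $\limsup R_{\mathcal G}(T)/\ln T\le\kappa(\nu)$, matching the lower bound.*

## 8 Conclusion

We determined the worst-case cost of limiting how far observations travel. Two hops match unrestricted communication on every graph up to logarithms. One hop costs a polynomial factor with a tight exponent, yet leaves the leading asymptotic term unchanged. The independence number is not a necessary overhead in either regime.

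Several questions remain. For $\gamma=1$ we have the worst case over graphs and the rate on stars, but no formula for each graph. Algorithm 1 uses knowledge of $\mathcal G$, and we do not know whether its guarantee is attainable without it. We have also not optimized the logarithmic factors.

## A Appendix

### A.1 Lower Bound for Unrestricted Communication

**Lemma 2.** *For reals $\ell,n\ge1$, there are laws $P_{s,z}$, indexed by $s,z\in\{0,1\}$, on a common three-point set and with $\mathbb E|X|^{1+\varepsilon}\le1$, such that:*

- *Changing $s$ from 0 to 1 raises the mean by at least $\ell^{-\beta}/6$, and $\mathrm{KL}(P_{0,z},P_{1,z})\le1/(4\ell)$.*
- *Changing $z$ from 0 to 1 raises the mean by at least $n^{-\beta}/6$, and $\mathrm{KL}(P_{s,0},P_{s,1})\le1/(4n)$.*

*Proof.* Put $x=1/(2\ell)$ and $y=1/(2n)$. Let $P_{s,z}$ give mass $(1+s)x/4$ to $x^{\beta-1}$, mass $(2-z)y/4$ to $-y^{\beta-1}$, and the remaining mass, at least $1/2$, to 0. The moment is $(1+s)/4+(2-z)/4\le1$. The mean is $(1+s)x^\beta/4-(2-z)y^\beta/4$, and $2^{-\beta}/4\ge1/6$. Bounding KL by $\chi^2$ gives $x/8+x^2/8\le x/2$ and $y/4+y^2/8\le y/2$. ∎

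For $\varepsilon=1$, the Bernoulli laws with means $\frac12+\frac{s}{6\sqrt\ell}+\frac{z}{6\sqrt n}$ have the same properties. This justifies Remark 3.

We generate the rewards of each arm from an i.i.d. list, read in order. Pinsker's inequality then gives the following fact.

**(P)** Let $Z\in[0,1]$ depend on the list of arm $k$ only through its first $\lfloor n\rfloor$ entries. Changing that arm from $P_{1,0}$ to $P_{1,1}$ changes $\mathbb EZ$ by at most $\sqrt{1/8}<3/8$.

*Proof of Theorem 1.* Fix $v$ and $r\le T$. Consider the pulls $(u,t)$ with $t+d(u,v)\le r$. There are at most $rb_v(r)$ of them. By the triangle inequality, no other pull influences them, so we may simulate them alone. Let $N_k$ count those on arm $k$, and let $N_k'$ count those on arm $k$ made by $v$.

Let $n$ be the least power of two that is at least $\max\{1,16rb_v(r)/K\}$, and take $\ell=1$. The variable $Z_k=(1-N'_k/r)\mathbf 1\{N_k\le n\}$ satisfies the hypothesis of (P). When all arms have law $P_{1,0}$,
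$$\frac1K\sum_k\mathbb EZ_k\ge1-\frac1K-\frac{rb_v(r)}{Kn}\ge\frac7{16}.$$

Let $\pi_n$ be the prior that changes a uniformly random arm $k$ to $P_{1,1}$. By (P), $\mathbb EZ_k\ge1/16$ under $\pi_n$. So the expected regret of $v$ is at least
$$\frac{rn^{-\beta}}{96}\gtrsim r\min\Big\{1,\Big(\frac K{rb_v(r)}\Big)^\beta\Big\}.$$
Under $\pi_1$, the first round alone costs at least $1/12$. This proves the individual bound.

All values of $n$ used are powers of two not exceeding $32MT$. The uniform mixture of these $O(\Lambda)$ priors gives every agent expected regret $\gtrsim\Psi_v/\Lambda$. Summing over $v$ proves the group bound. ∎

### A.2 Lower Bound for One-Hop Sharing

*Proof of Theorem 2.* Apply Lemma 2 with $\ell=T$ and
$$n=500\,T(m/K)^{1/(1+\beta)}.$$
Since $m\ge K\ge1000$, we have $500T\le n\le mT/2$.

Under the *null prior*, $\sigma_1,\dots,\sigma_{K-1}$ are independent fair bits, $\sigma_K=1$, and arm $k$ has law $P_{\sigma_k,0}$. Under the *planted prior*, we choose $k<K$ uniformly, draw $\sigma$ conditionally on $\sigma_k=1$, and change arm $k$ to $P_{1,1}$. We use the equal mixture of the two priors. It suffices to consider deterministic strategies.

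Until Step 4, all quantities refer to the null prior, and sums over $k$ run over $k<K$. We use the following notation.

- $Y$ is the full sequence of broadcasts, and $H\le K/1000$ is its entropy in nats.
- $W_u$ is the reward sequence of leaf $u$, and $W=(W_u)_u$.
- $N_{u,k}$ counts the pulls of $k$ by leaf $u$. It is a function of $(Y,W_u)$.
- $N_k$ counts all pulls of $k$, including the hub's.
- $F$ is the expected number of leaf pulls of arms with $\sigma_k=0$.

If $F>Kn/500=mT(K/m)^{\beta/(1+\beta)}$, the regret under the null prior is at least $FT^{-\beta}/6$, and we are done. Assume from now on that $F\le Kn/500$.

*Step 1: The broadcasts reveal few good arms.* Let $p_k=\mathbb P(\sigma_k=1\mid Y,\sigma_{<k})$ and $U_k=\{p_k\le3/4\}$. By Pinsker's inequality,
$$I(\sigma_k;Y\mid\sigma_{<k})\ge2\,\mathbb E(p_k-\tfrac12)^2\ge\mathbb P(U_k^c)/8.$$
The chain rule gives
$$\sum_k\mathbb P(U_k^c)\le8H.\tag{2}$$

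*Step 2: Private information is paid for by bad pulls.* We claim that
$$\sum_uI(\sigma;W_u\mid Y)\le H+\frac F{4T}.\tag{3}$$
Let $Q=P_{1,0}^{\otimes T}$. Mutual information is at most the average divergence from any fixed law. Divergence from a product law is at least the sum of the marginal divergences. Hence
$$\sum_uI(\sigma;W_u\mid Y)\le\sum_u\mathbb E\,\mathrm{KL}(\mathbb P_{W_u\mid\sigma,Y},Q)\le\mathbb E\ln\frac{\mathbb P(W,Y\mid\sigma)}{\mathbb P(Y\mid\sigma)\,Q^{\otimes m}(W)}.$$

Factor $\mathbb P(W,Y\mid\sigma)$ in time order. Each leaf reward contributes $P_{\sigma_{A_{u,t}},0}(X_{u,t})$, and each broadcast contributes a conditional probability, which is at most 1. The last expression is therefore at most
$$H(Y\mid\sigma)+\mathbb E\sum_{u,t}\ln\frac{P_{\sigma_{A_{u,t}},0}(X_{u,t})}{P_{1,0}(X_{u,t})}\le H+F\cdot\mathrm{KL}(P_{0,0},P_{1,0}).$$
Lemma 2 now gives (3).

*Step 3: Favoring an unrevealed good arm requires private information.* Fix $u$ and $k$, and condition on a value of $(Y,\sigma_{<k})$ in $U_k$. Then $Z=N_{u,k}/T\in[0,1]$ is a function of $W_u$. Put
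$$\phi=Z\big(\sigma_k/6-(1-\sigma_k)\big).$$
The function $z\mapsto p_ke^{z/6}+(1-p_k)e^{-z}$ is convex. It equals 1 at $z=0$ and is at most $\frac34e^{1/6}+\frac14e^{-1}<1$ at $z=1$. So $e^\phi$ has mean at most 1 under the product of the conditional laws of $\sigma_k$ and $W_u$.

The Donsker–Varadhan inequality states that $\mathbb E_P\phi\le\mathrm{KL}(P,P')+\ln\mathbb E_{P'}e^\phi$. Taking $P$ to be the joint law and $P'$ the product law bounds the conditional mean of $\phi$ by the conditional mutual information. Averaging over the conditioning gives
$$\mathbb E[N_{u,k}\,\sigma_k\mathbf 1_{U_k}]\le6\,\mathbb E[N_{u,k}(1-\sigma_k)]+6T\,I(\sigma_k;W_u\mid Y,\sigma_{<k}).$$
Sum over $k$ by the chain rule and over $u$ by (3), and add the hub's pulls:
$$\sum_k\mathbb E[N_k\,\sigma_k\mathbf 1_{U_k}]\le7.5F+6TH+KT.\tag{4}$$

*Step 4: The planted arm is missed.* By (2), (4) and Markov's inequality,
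$$\sum_k\mathbb P(\sigma_k=1,\ N_k>n)\le8H+\frac{7.5F+6TH+KT}n\le0.026K\le\frac{K-1}{16}.$$
Thus $\mathbb P(N_k\le n\mid\sigma_k=1)$ averages at least $7/8$ over $k$. Apply (P) for each $k$ and $\sigma$. Under the planted prior, the planted arm is pulled at most $n\le mT/2$ times with probability at least $1/2$. The leaves' expected regret is then at least
$$\frac{mT\,n^{-\beta}}{24}\gtrsim mT^{1-\beta}(K/m)^{\beta/(1+\beta)}.\qquad∎$$

### A.3 Regret of Team Elimination

**Lemma 3.** *Algorithm 2 can be run in $O(r\Lambda^3)$ rounds, with each estimate from $n$ samples rounded by at most $1/n$. Apart from sampling, each member makes $O(\Lambda^2)$ pulls outside its pair.*

*Proof.* Give each level of a pass $O(\Lambda)$ rounds, including one round for the two-hop delay. A pass then lasts $O(r\Lambda^2)$ rounds and uses $O(\Lambda)$ signalling pulls per member. There are at most $\Lambda$ stages, and sampling takes at most $2r$ rounds in each. It remains to implement a stage with $O(1)$ passes and $O(r)$ further pulls from the pairs.

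*Collecting estimates.* Each worker trims its rewards at the crew's threshold and rounds their sum to a multiple of $1/M$. This changes $\hat\mu_k$ by at most $1/(g2^i)$. Since $g2^i\le MT$, every partial sum has $O(\Lambda)$ bits.

Say that a crew *straddles* a subtree if it meets the subtree without being contained in it. Crews with $g>1$ are disjoint intervals, so at most two crews straddle any subtree. In an upward pass, each member reports:

- the partial sums and drop flags of the crews straddling its subtree;
- the top two live arms whose crews lie inside its subtree, with their estimates.

It can compute this word from its own data and its children's words. A downward pass then announces $\hat\mu_{k_1}$.

*Returning verdicts.* Nothing more is needed if the team is blind or $g=1$. Otherwise, the lowest common ancestor of crew $k$ has computed $\hat\mu_k$, and so knows the one-bit verdict on $k$.

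If $\gamma\ge2$, we use one more downward pass. Each member sends the verdicts of the at most six crews that straddle one of its children's subtrees. It knows these verdicts, and that of its own crew. Indeed, each such crew either has this member as its lowest common ancestor, or straddles this member's subtree and was reported by its parent.

If $\gamma=1$, then $r\ge K$, because the team has $b>K$ and is not blind. We pipeline the verdicts over $K+r\le2r$ rounds. In round $k+j$, a member at depth $j$ that knows the verdict on $k$ sends it by pulling the first or second arm of its pair. These arms are distinct, by step 1 of Algorithm 2, and its children saw them in the Show step. Each member knows from the tree and the announced block which verdicts its parent will send. Hence every verdict reaches all descendants of the crew's lowest common ancestor. ∎

For the analysis, let all phases run to completion, which only increases regret. They cover the horizon, because the last phase has $r>T/2$ and lasts at least $4r$ rounds.

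Let $\mathcal H$ be the event that every estimate used, from $n$ samples, has error at most $\rho(n)$. There are at most $2\Lambda^2KM\le(2KMT)^3$ estimates, each based on fresh rewards from one stage. Lemma 1 gives $\mathbb P(\mathcal H^c)\le1/T$, so $\mathcal H^c$ contributes at most 2 to $R_v(T)$.

**Lemma 4.** *On $\mathcal H$, both arms of the pair of any agent $v$ always have gap at most $8C_0\Lambda q_v$, and any pair $(a,a)$ has $a$ optimal. For a member of a team with root $c$, the expected sampling regret incurred on $\mathcal H$ is $\lesssim1+\Lambda r\eta_c(r)$.*

*Proof.* The first claim holds initially. It is preserved by spreading and by step 1 of Algorithm 2, so consider a team that runs its stages.

In stage $i$, every estimate and test statistic has error at most $\rho(h2^i)$, since $h\le g$. Optimal arms are therefore never dropped, and any arm kept by a worker has gap at most $4\rho(h2^i)$. Likewise, the output arms have gap at most $4\rho(g2^I)$. Since $g2^I\ge n(r,b)/4$, this is at most $8C_0\Lambda\eta_c(r)$.

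An optimal arm is live and has a final estimate of at least $\hat\mu_{k_1}-2\rho(g2^I)$. So if the output is $(k_1,k_1)$, then $k_1$ is optimal.

The sampling regret of a worker on one arm is at most
$$2+\sum_{i=1}^I2^i\cdot4\rho(h2^{i-1})\lesssim1+\Lambda s^{1-\beta}h^{-\beta}.$$
There are three cases.

- If $b\le K$, a member serves at most $2K/b=2r/s$ arms, and $s\ge1$. Its total is $\lesssim\Lambda rs^{-\beta}=\Lambda r\eta_c(r)$.
- If $b>K$ and the team is not blind, the total is $\lesssim1+\Lambda r(rg)^{-\beta}$.
- If the team is blind, then $g^{1+\beta}\le b/K$. A member works with probability at most $2Kg/b\le2g^{-\beta}$, so its expected total is again $\lesssim1+\Lambda r(rg)^{-\beta}$.

In the last two cases $rg\ge n(r,b)/2$, which completes the proof. ∎

**Lemma 5.** *Guarantees never increase, and after phase $r$ every agent has $q_v\le\eta_v(r)$.*

*Proof.* A root lowers its guarantee because it is needy. Spreading replaces $q_v$ by the minimum guarantee in $\mathcal N_{2r}(v)$.

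If $v$ is not needy, some $u\in\mathcal N_r(v)$ already has $q_u\le\eta_v(r)$. If $v$ is needy, its ball meets the ball of a kept root $c$ with $b_c(r)\ge b_v(r)$, possibly $c=v$. Then $d(c,v)\le2r$ and $\eta_c(r)\le\eta_v(r)$. ∎

*Proof of Theorem 3.* Let $q_v$ be the guarantee at the start of phase $r$. By Lemmas 3 and 4, on $\mathcal H$, pulls from the pair cost $O(\Lambda^4rq_v)$ and other signalling costs $O(\Lambda^2)$. The agent belongs to at most one team, whose root has $\eta_c(r)<q_v$. So sampling costs $O(1+\Lambda rq_v)$ in expectation.

We have $q_v=1$ for $r=1$, and $q_v\le\eta_v(r/2)$ afterwards by Lemma 5. Summing over at most $\Lambda$ phases proves (1).

Outside the blind case, $r\eta_v(r)\le\Psi_v$. In the blind case, $r\le\min(K,T)$ and $b=b_v(r)>K$, so
$$r\eta_v(r)=r^{1-\beta}(K/b)^{\frac\beta{1+\beta}}=r^\theta\big(r^{1-\beta}(K/b)^\beta\big)^{\frac1{1+\beta}}\le\min(K,T)^\theta\,\Psi_v^{\frac1{1+\beta}}.\qquad∎$$

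### A.4 Proofs for the Price of Locality

*Proof of Theorem 4.* Parts 1 and 2 follow from Theorems 1 and 3, since $\Psi_v\ge1$.

For part 3, let $T_0=\min\{T,\lfloor K/(1000\ln3K)\rfloor\}$. If $T_0=0$, then $K$ is bounded by an absolute constant, and the claim follows from $\mathcal R_1\ge\mathcal R_2$. Otherwise $K\ge1000$ and $T_0\gtrsim\min(K,T)/\Lambda$.

Take $J=\lceil T^{1/\varepsilon}\rceil$ stars with $m=\lceil KT_0^{1/\varepsilon}\rceil$ leaves each. Join each center to a common root by its own path of $T_0$ edges. This tree has $M=J(m+T_0)+1$ vertices and diameter at most $4T_0$.

*One hop.* No pull of the root can influence a center during the first $T_0$ rounds. In those rounds, each star plays a broadcast game whose hub simulates the center and the relevant pulls on its path. This takes at most $T_0^2\le KT_0$ pulls.

Use the prior of Theorem 2 with horizon $T_0$. The center's action-reward pair then takes at most $3K$ values, so the theorem applies to all stars with the same prior. Using $\beta/\varepsilon=1-\beta$,
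$$\mathcal R_1\gtrsim Jm\,T_0^{1-\beta}(K/m)^{\beta/(1+\beta)}\gtrsim Jm\,T_0^\theta.$$

*Two hops.* Radii $r\ge4T_0$ contribute at most $T^{1-\beta}(K/M)^\beta\le1$ to any $\Psi_v$. For a leaf of a star, radii $2\le r\le4T_0$ contribute at most $(4T_0)^{1-\beta}(K/m)^\beta\le4$. Each of the other $JT_0+1$ vertices has $\Psi_v\le4T_0$.

Since $T_0^2\le m$, we get $\sum_v\Psi_v\le12Jm$. Theorem 3 gives $\mathcal R_2\lesssim\Lambda^5Jm$, and part 3 follows. ∎

*Proof of Corollary 1.* On a star, $b_v(r)=M$ for $r\ge2$, so (1) gives both upper bounds. Theorem 1 gives the first two terms of the lower bound. Theorem 2, with $m=M-1$ and horizon $T_0$, gives the third. If $T_0=0$, the third term is $O(1)$. ∎

*Proof of Corollary 2.* For the upper bound, call a team blind only when $r<K/B$ and $b>K$. Other teams pipeline $B$ verdicts per round, which takes $O(r)$ rounds. The analysis is otherwise unchanged.

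For the lower bound, use an alphabet of size $3K2^B$ and $T_0=\min\{T,\lfloor K/(1000\ln(3K2^B))\rfloor\}$. If $T_0=0$, then $K/B\lesssim\Lambda$ and the claim is trivial. ∎

### A.5 Regret of the Imitation Rule

*Proof of Theorem 5.* We may assume that some gap is positive. Let $\Delta$ be the smallest one. Below, constants and the meaning of "large $t$" depend only on $\nu$ and $\mathcal A$. Give each agent separate reward lists for its copy and for its other pulls. The trajectories of the copies are then independent.

Every copy makes the same deterministic number $\bar\tau(t)$ of steps by round $t$, and
$$\min\{t/2,\ \tau(\lceil t/2\rceil)\}\le\bar\tau(t)\le\tau(t).$$
Since $M\ge2$, we have $\bar\tau(t)\ge\frac12t^{1/M}\ln^5t$ for large $t$. Call the rounds not used by the copies *free*.

Let $L_v\ge1$ be the least sample size from which all clipped means on the lists of $v$ stay within $\Delta/3$ of the true means. The clipping bias tends to zero, so Hoeffding's inequality and a union bound give
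$$\mathbb P(L_v>n)\le Ce^{-cn^{3/4}}.$$
Call $v$ *settled* once some optimal arm has $n_k\ge L_v$. Let $S_v$ be the number of rounds that begin with $v$ unsettled. We use two facts.

**(a)** If $v$ is settled, no suboptimal arm with $n_k\ge L_v$ is its favorite. A free pull of a suboptimal arm then requires $n_k<L_v$ or $n_k<\min\{\sqrt{m_k},\ln^2t\}$.

**(b)** Let $\lambda$ be an integer with $L_v\le\lambda\le\ln^2t$, and suppose some optimal arm has support at least $\lambda^2$ after round $t$. Then $v$ settles within $K\lambda$ further free rounds. Indeed, that arm remains a candidate until $v$ settles, so each free pull goes to an arm with $n_k<\lambda$.

*Settling time.* Fix a large $t$, and put $\lambda=\lfloor\ln^2t\rfloor$ and $j=\min\{M,\lceil\ln t\rceil\}$. Let $U$ consist of the first $j$ agents found by a breadth-first search from $v$ that scans neighbors in list order. Each agent in $U\setminus\{v\}$ is among the first $j$ neighbors of its parent.

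Let $\mathcal B$ be the event that $L_u\le\lambda$ for all $u\in U$, and that some copy in $U$ pulls optimal arms in at least half of its first $\bar\tau(t)$ steps. By Markov's inequality, a given copy fails to do so with probability at most
$$\frac{2f(\bar\tau(t))}{\Delta\,\bar\tau(t)}\le t^{-1/M}\ln^{-3}t.$$
By independence, whether $j=M$ or $j=\lceil\ln t\rceil$,
$$\mathbb P(\mathcal B^c)\le jCe^{-c\lambda^{3/4}}+(t^{-1/M}\ln^{-3}t)^j\le\frac{2}{t\ln^3t}.$$

On $\mathcal B$, the successful agent has an optimal arm with support at least $\bar\tau(t)/(2K)\ge\lambda^2$. It settles by (b).

By (a), a settled agent of $U$ makes at most $K(\ln^2(2t)+1)$ further suboptimal free pulls up to round $2t$. After $O(Kj^2\lambda^2)$ free rounds, it has therefore pulled some optimal arm at least $j(j+1)\lambda^2$ times. That arm has support at least $\lambda^2$ at its parent, which settles by (b).

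Repeating this along the path to $v$ takes $O(K\ln^7t)$ free rounds. The interval $(t,2t]$ contains at least $t/2$ free rounds, so $S_v\le2t$ on $\mathcal B$. Summing the tail bound over $t$ gives $\mathbb ES_v\le C$, uniformly over graphs.

*Regret.* Fix a suboptimal arm $k$. Let $x$ be the largest expected number of pulls of $k$ by any agent up to round $T$. Let $y\le x$ be the expected number made by one copy. By (a), agent $v$ makes at most $S_v+L_v+1+\sqrt{m_k}$ free pulls of $k$, where $m_k$ is the final support.

The weights $1/(i(i+1))$ sum to at most 1, so $\mathbb Em_k\le2x$. Jensen's inequality gives
$$x\le y+C+\sqrt{2x},\qquad\text{and hence}\qquad x\le(1+\xi)y+C(\nu,\mathcal A,\xi).$$
Multiply by $\Delta_k$, sum over the suboptimal arms, and use $f(\bar\tau(T))\le f(\tau(T))$. ∎
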